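# A projection proof of the asymptotics for EBLUPs within crossed mixed effect models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of the asymptotic linearity theorem of Lyu, Sisson and Welsh (2025) for empirical best linear unbiased predictors (EBLUPs) in two-way crossed models, with and without interaction. The row, column and cell sizes may grow at any relative rates. An exact projection identity removes the estimated intercept and the estimated row and column slopes, and a Cauchy–Schwarz bound controls the other slopes. The variance estimates then need only stay away from zero and infinity. We verify this for maximum likelihood and restricted maximum likelihood (REML) together, by comparison with the analysis of variance estimator. The argument involves no expansion of a score function and no asymptotic distribution theory for the parameter estimators. It needs two moments in place of $4+\delta$, and it also yields the joint central limit theorems for individual and cell-level EBLUPs.

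## 1 Introduction

Mixed effect models attribute part of the variation in a response to unobserved random effects. These effects are usually predicted by EBLUPs (Robinson, 1991), and setting prediction intervals requires the distribution of the prediction error. Jiang (1998) proved convergence of the empirical distribution of the EBLUPs. Lyu and Welsh (2022) found the limiting distribution of individual EBLUPs in nested error regression models. Lyu, Sisson and Welsh (2025), hereafter LSW, treated crossed effects. Their main result is an asymptotically linear representation of the prediction errors, stated without interaction in their Theorem 2 and with interaction in their Theorem 6.

LSW start from linear approximations to all the parameter estimators, which they take from Lyu, Sisson and Welsh (2024). These approximations require an analysis of the score and its derivative matrix under as many as four different normalisations. Jiang, Wand and Ghosh (2024) obtain related results for unbalanced Gaussian models, also by lengthy calculations. The purpose of this paper is to prove the representation without any such approximations.

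For a table with $g$ rows and $h$ columns, the model without interaction is
$$y_{ij}=\mu_{ij}+\alpha_i+\beta_j+e_{ij},\qquad i\le g,\ j\le h,\tag{1}$$
and the model with interaction and $m$ observations per cell is
$$y_{ijk}=\mu_{ijk}+\alpha_i+\beta_j+\gamma_{ij}+e_{ijk},\qquad i\le g,\ j\le h,\ k\le m.\tag{2}$$
The random terms have mean zero and variances $\theta=[\sigma_\alpha^2,\sigma_\beta^2,\sigma_\gamma^2,\sigma_e^2]^T$. We handle both models at once by regarding (1) as the case $m=1$, $\gamma_{ij}=0$, with $\sigma_\gamma^2=0$ known and omitted from $\theta$.

Let $n=ghm$, write the model as $y=X\xi+Z_1\alpha+Z_2\beta+Z_3\gamma+e$, and let $V(\theta)$ be the covariance matrix of $y$. Here $Z_1,Z_2,Z_3$ are the row, column and cell incidence matrices. Given an estimator $\hat\theta$, put $\hat V=V(\hat\theta)$. The generalized least squares estimator $\hat\xi$ and its residual $r$ satisfy
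$$X^T\hat V^{-1}r=0,\qquad r=y-X\hat\xi,\tag{3}$$
and the EBLUPs are
$$\hat\alpha=\hat\sigma_\alpha^2Z_1^T\hat V^{-1}r,\qquad \hat\beta=\hat\sigma_\beta^2Z_2^T\hat V^{-1}r,\qquad \hat\gamma=\hat\sigma_\gamma^2Z_3^T\hat V^{-1}r.\tag{4}$$
The maximum likelihood and REML estimators of $\xi$ both have the form (3).

The proof rests on the fact that the constant vector and the centered row and column covariates are eigenvectors of $V(\theta)$ for every $\theta$. By (3), they are exactly orthogonal to $r$, so their estimated coefficients can be projected out. The estimator $\hat\theta$ then enters only through shrinkage factors close to one and through slopes whose error is $O_p((gh)^{-1/2})$.

The ingredients are classical. The spectral decomposition of $V(\theta)$ is that of Nelder (1965) and Searle and Henderson (1979). The role of eigenvectors in generalized least squares is familiar from Zyskind (1967) and Kruskal (1968), and Jiang, Wand and Ghosh (2024, Section 4) use it for the intercept in crossed models. Searle (1997) discusses exact linear restrictions on BLUPs. Our treatment of $\hat\theta$ is a likelihood comparison in the spirit of Wald (1949). Its closest precedent is Jiang (1997), who proved consistency of the REML maximizer in balanced analysis of variance models without normality. We derive what we need from these ideas directly, so the only limit theorems we use are the weak law of large numbers and Lindeberg's central limit theorem.

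Section 2 sets out the notation. Sections 3 and 4 state the results for models (1) and (2), and Section 5 concludes. Complete proofs are in the Supplementary Material at the end of the paper.

## 2 Notation

The regression function is
$$\mu_{ijk}=\xi_0+x_i^{(a)T}\xi_1+x_j^{(b)T}\xi_2+w_{ijk}^T\zeta,\tag{5}$$
where $x_i^{(a)}$ and $x_j^{(b)}$ are the row and column covariates. The vector $w_{ijk}$ stacks the interaction and within-cell covariates of LSW, which we do not need to distinguish. Any of these groups may be absent. Let $W$ have rows $w_{ijk}^T$, and let $q$ be the number of columns of $X$. A dot marks a true parameter, and we put $\Delta=\hat\zeta-\dot\zeta$.

The covariates are taken from a fixed infinite array, and the indices $i,j$ of the predicted effects are fixed. Remark 4 covers covariates that change with the size of the table. We write $|\cdot|$ for the Euclidean norm.

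For any array $v_{ijk}$, the cell, row, column and overall means are $\bar v_{ij}$, $\bar v_{i.}$, $\bar v_{.j}$ and $\bar v$. Their centered versions are
$$\bar v_{i.(c)}=\bar v_{i.}-\bar v,\qquad \bar v_{.j(c)}=\bar v_{.j}-\bar v,\qquad \bar v_{ij(c)}=\bar v_{ij}-\bar v_{i.}-\bar v_{.j}+\bar v.$$
We also put $u_{ij}=\gamma_{ij}+\bar e_{ij}$, so $u_{ij}=e_{ij}$ in model (1). Table 1 defines five mutually orthogonal projections that sum to the identity.

**Table 1.** Notation for strata.

| $l$ | $(Q_lv)_{ijk}$ | Rank $d_l$ | Eigenvalue $\lambda_l$ |
|---|---|---|---|
| 0 | $v_{ijk}-\bar v_{ij}$ | $gh(m-1)$ | $\sigma_e^2$ |
| 1 | $\bar v_{ij(c)}$ | $(g-1)(h-1)$ | $\lambda_0+m\sigma_\gamma^2$ |
| 2 | $\bar v_{i.(c)}$ | $g-1$ | $\lambda_1+hm\sigma_\alpha^2$ |
| 3 | $\bar v_{.j(c)}$ | $h-1$ | $\lambda_1+gm\sigma_\beta^2$ |
| 4 | $\bar v$ | $1$ | $\lambda_2+\lambda_3-\lambda_1$ |

Since $(Vv)_{ijk}=\sigma_e^2v_{ijk}+m\sigma_\gamma^2\bar v_{ij}+hm\sigma_\alpha^2\bar v_{i.}+gm\sigma_\beta^2\bar v_{.j}$, we have
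$$V(\theta)=\sum_{l=0}^4\lambda_lQ_l.\tag{6}$$

For the row covariates, let $x_{s(c)}^{(a)}=x_s^{(a)}-\bar x^{(a)}$ and $\hat D_1=g^{-1}\sum_sx_{s(c)}^{(a)}x_{s(c)}^{(a)T}$, with limit $D_1$. Define
$$H_{is}^{(a)}=1+x_{i(c)}^{(a)T}D_1^{-1}x_{s(c)}^{(a)},\qquad \hat H_{is}^{(a)}=1+x_{i(c)}^{(a)T}\hat D_1^{-1}x_{s(c)}^{(a)}.$$
The column analogues are $\hat D_2$, $D_2$, $H_{jt}^{(b)}$ and $\hat H_{jt}^{(b)}$.

Let $\Theta$ be the set of $\theta$ with $\sigma_e^2>0$ and the other components nonnegative. The normal maximum likelihood estimator ($\kappa=0$) and REML estimator ($\kappa=1$) minimize
$$L(\xi,\theta)=\log\det V+(y-X\xi)^TV^{-1}(y-X\xi)+\kappa\log\det(X^TV^{-1}X)\tag{7}$$
over $\mathbb R^q\times\Theta$.

We call $\hat\theta$ *stable* if its components and their reciprocals are $O_p(1)$. An estimator need only be defined with probability tending to one. When the true variances are positive, every consistent estimator is stable.

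## 3 The two-way crossed design

For model (1) we use the following condition.

**Condition A**

1. The model (1) and (5) holds, and every component of $\dot\theta$ is positive.
2. $g,h\to\infty$, at any relative rates.
3. The random effects and errors are mutually independent. Those of each type share a fixed distribution with mean zero and finite variance.
4. The means $\bar x^{(a)}$ and $\bar x^{(b)}$ converge, and $\hat D_1$ and $\hat D_2$ have positive definite limits. There is a constant $C$ such that, whenever $g$ and $h$ are large enough,
$$\frac1g\sum_s|\bar w_{s.(c)}|^2\le C,\qquad \frac1h\sum_t|\bar w_{.t(c)}|^2\le C,\qquad \frac1{gh}\sum_{s,t}|\bar w_{st(c)}|^2\le C,\tag{8}$$
and the eigenvalues of $n^{-1}W^T(Q_0+Q_1)W$ are at least $C^{-1}$.

The first theorem contains all that we need about the variance estimators.

**Theorem 1.** *Suppose Condition A holds and $\kappa\in\{0,1\}$. With probability tending to one, (7) attains its minimum, and every minimizer is an interior point and so solves the corresponding estimating equations. Any choice of minimizer $\hat\theta$ is consistent, and hence stable.*

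The second is the asymptotic linearity result.

**Theorem 2.** *Suppose Condition A holds and $\hat\theta$ is stable. Then*
$$\hat\alpha_i-\alpha_i=\bar e_{i.}-\frac1g\sum_{s=1}^gH_{is}^{(a)}\alpha_s+o_p(g^{-1/2}+h^{-1/2}),$$
$$\hat\beta_j-\beta_j=\bar e_{.j}-\frac1h\sum_{t=1}^hH_{jt}^{(b)}\beta_t+o_p(g^{-1/2}+h^{-1/2}).$$

To describe the limits, let $\{A_i\},\{B_j\},\{R_i\},\{S_j\},\{E_{ij}\}$ be independent mean zero Gaussian families. The last three consist of independent standard normal variables, and
$$\operatorname{Cov}(A_i,A_{i'})=\dot\sigma_\alpha^2\lim H_{ii'}^{(a)},\qquad \operatorname{Cov}(B_j,B_{j'})=\dot\sigma_\beta^2\lim H_{jj'}^{(b)}.$$

**Corollary 3.** *In the setting of Theorem 2, let the normalisation $N$ satisfy $N/g\to a$ and $N/h\to b$ with $a,b<\infty$. Then, jointly over any finite set of indices,*
$$N^{1/2}(\hat\alpha_i-\alpha_i)\xrightarrow{D}\sqrt b\,\dot\sigma_eR_i-\sqrt a\,A_i,\qquad N^{1/2}(\hat\beta_j-\beta_j)\xrightarrow{D}\sqrt a\,\dot\sigma_eS_j-\sqrt b\,B_j.$$

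**Remark 1.** Condition A of LSW implies ours. The sums in (8) are bounded by the traces of the matrices they assume to converge, and one of those matrices is $n^{-1}W^TQ_1W$, with a positive definite limit. The roots at which they evaluate the EBLUPs are consistent, and Theorem 1 shows independently that consistent roots exist. Thus Theorems 1 and 2 contain their Theorem 2. Corollary 3 with $N=g$ or $N=h$ gives their Corollary 3, and adding the row and column limits gives their Corollary 4.

## 4 The replicated two-way crossed design

For model (2) the cell size also grows.

**Condition B**

1. The model (2) and (5) holds, and every component of $\dot\theta$ is positive.
2. $g,h,m\to\infty$, at any relative rates.
3. Condition A3 holds, with the $\gamma_{ij}$ included.
4. Condition A4 holds, with its bounds required whenever $g$, $h$ and $m$ are large enough.

**Theorem 4.** *Suppose Condition B holds. Then the conclusions of Theorem 1 hold in model (2).*

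**Theorem 5.** *Suppose Condition B holds and $\hat\theta$ is stable. Then*
$$\hat\alpha_i-\alpha_i=\bar\gamma_{i.}-\frac1g\sum_{s=1}^gH_{is}^{(a)}\alpha_s+o_p(g^{-1/2}+h^{-1/2}),$$
$$\hat\beta_j-\beta_j=\bar\gamma_{.j}-\frac1h\sum_{t=1}^hH_{jt}^{(b)}\beta_t+o_p(g^{-1/2}+h^{-1/2}),$$
$$\hat\gamma_{ij}-\gamma_{ij}=\bar e_{ij}-\bar\gamma_{i.}-\bar\gamma_{.j}+O_p(m^{-1})+o_p(g^{-1/2}+h^{-1/2}).$$

**Corollary 6.** *In the setting of Theorem 5, let $N/g\to a$, $N/h\to b$ and $N/m\to c$ with $a,b,c<\infty$. Then, jointly over any finite set of indices,*
$$N^{1/2}(\hat\alpha_i-\alpha_i)\xrightarrow{D}\sqrt b\,\dot\sigma_\gamma R_i-\sqrt a\,A_i,\qquad N^{1/2}(\hat\beta_j-\beta_j)\xrightarrow{D}\sqrt a\,\dot\sigma_\gamma S_j-\sqrt b\,B_j,$$
$$N^{1/2}(\hat\gamma_{ij}-\gamma_{ij})\xrightarrow{D}\sqrt c\,\dot\sigma_eE_{ij}-\sqrt b\,\dot\sigma_\gamma R_i-\sqrt a\,\dot\sigma_\gamma S_j.$$
*In particular, the normalised cell-level errors converge jointly to $\sqrt c\,\dot\sigma_eE_{ij}-\sqrt a\,A_i-\sqrt b\,B_j$.*

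**Remark 2.** As in Remark 1, Condition B of LSW implies ours, so Theorems 4 and 5 contain their Theorem 6.

**Remark 3.** Taking $N=g$, $h$ or $m$ in Corollary 6 gives their Corollaries 7 and 8, up to two misprints. Write $\eta$, $\eta_1$, $\eta_2$ for the limits of $g/h$, $g/m$, $h/m$. The factor $\eta_2^{-2}$ in their Corollary 7 should be $\eta_2^{-1}$, and the first case of their Corollary 8 requires $\eta,\eta_1<\infty$.

**Remark 4.** One may instead let $w$ change with the size of the table, or assume the bounds on $w$ only along one sequence of sizes. The expansions (13) and (14) below remain valid. Theorems 2 and 5 then hold exactly when $\bar w_{i.(c)}^T\Delta$, $\bar w_{.j(c)}^T\Delta$ and, for $\hat\gamma_{ij}$, $\bar w_{ij(c)}^T\Delta$ can be absorbed into the stated remainders. By Lemma 1, it suffices that these three covariate vectors are bounded, or merely $o(g^{1/2}+h^{1/2})$.

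Some such proviso is needed in that setting, whatever the method of proof. In model (1) with $g=h$ and scalar $w$, add $g^{1/2}$ to every value of $w$ in the first row. The limits required by LSW still exist, and by their Theorem 1, $g\Delta$ has a nondegenerate normal limit. Hence $\bar w_{1.(c)}\Delta$ is as large as the leading terms.

## 5 Conclusion

The first-order behavior of EBLUPs in balanced crossed models follows from the normal equations and the eigenvectors of the covariance matrix. The linear approximations to the parameter estimators in Theorems 1 and 5 of LSW remain useful for inference about the parameters, but we neither use nor reprove them. Consequently, the representations and central limit theorems hold under second moments and for any stable variance estimator. Balance is essential to our argument, because it makes the projections $Q_l$ free of $\theta$.

## Supplementary Material: Proofs

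Throughout, Condition A or Condition B holds. The matrix $X$ eventually has full column rank. Indeed, if $X\xi=0$, then applying $Q_0+Q_1$, $Q_2$, $Q_3$ and $Q_4$ in turn shows that $\zeta$, $\xi_1$, $\xi_2$ and $\xi_0$ vanish.

### S.1 Two bounds

Let $z=y-X\dot\xi$, and let $\Pi_l$ be the orthogonal projection onto the column space of $Q_lX$. This projection is nonrandom, has rank at most $q$, and has range inside that of $Q_l$. By (6),
$$\operatorname E|\Pi_lz|^2=\operatorname{tr}\{\Pi_lV(\dot\theta)\}\le q\dot\lambda_l.$$
Each $\lambda_l$ is a nonnegative combination of the variances, so a stable $\hat\theta$ has $\dot\lambda_l/\hat\lambda_l=O_p(1)$. It follows that
$$M(\hat\theta):=\sum_{l=0}^4|\Pi_lz|^2/\hat\lambda_l=O_p(1).\tag{9}$$

**Lemma 1.** *If $\hat\theta$ is stable, then $\Delta=O_p((gh)^{-1/2})$.*

*Proof.* Put $v=X(\hat\xi-\dot\xi)$, so that $r=z-v$ and $Q_lv$ lies in the range of $\Pi_l$. By (3) and the Cauchy–Schwarz inequality,
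$$v^T\hat V^{-1}v=v^T\hat V^{-1}z=\sum_l(Q_lv)^T\Pi_lz/\hat\lambda_l\le(v^T\hat V^{-1}v)^{1/2}M(\hat\theta)^{1/2}.$$
Hence $v^T\hat V^{-1}v=O_p(1)$. Now $(Q_0+Q_1)v=(Q_0+Q_1)W\Delta$ and $\hat\lambda_0\le\hat\lambda_1$, so
$$C^{-1}ghm|\Delta|^2\le|(Q_0+Q_1)v|^2\le\hat\lambda_1\,v^T\hat V^{-1}v=O_p(m).\qquad\square$$

The second bound concerns only the design. It can be skipped if the covariates are bounded.

**Lemma 2.** *For fixed $i,j$, the vectors $\bar w_{i.(c)}$, $\bar w_{.j(c)}$ and $\bar w_{ij(c)}$ are $O(\log g\log h)$.*

*Proof.* Choose $g_0\ge\max(i,j,2)$ such that (8) holds once all the growing sizes are at least $g_0$. Suppose vectors $v_1,v_2,\ldots$ with running means $\bar v_g$ satisfy $g^{-1}\sum_{s\le g}|v_s-\bar v_g|^2\le K^2$ for all $g\ge g_0$. Then $|v_i-\bar v_{g_0}|\le\sqrt{g_0}K$, and Jensen's inequality gives $|\bar v_{g'}-\bar v_g|\le\sqrt2K$ for $g/2\le g'\le g$. Doubling from $g_0$ up to $g$ yields
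$$|v_i-\bar v_g|\le(\sqrt{g_0}+\sqrt2\log_2g)K.$$

Taking $v_s=\bar w_{s.}$, with $h$ and $m$ held fixed, gives the first bound. The second is symmetric. Taking $v_s=h^{-1/2}(\bar w_{st}-\bar w_{s.})_{t\le h}$ gives $h^{-1}\sum_t|\bar w_{it(c)}|^2=O(\log^2g)$, uniformly in $h$ and $m$. Finally, hold $g$ and $m$ fixed and apply the inequality along the columns to $v_t=\bar w_{it}-\bar w_{.t}$, with $K=O(\log g)$. This gives the third bound. $\square$

### S.2 Proof of Theorems 2 and 5

*Step 1: the residual means.* The constant vector and the centered row covariates lie in the column space of $X$. By (6), they are also eigenvectors of $\hat V$. So (3) gives
$$\bar r=0,\qquad \sum_sx_{s(c)}^{(a)}\bar r_{s.}=0.$$
The matrix $P=[\hat H_{is}^{(a)}/g]$ is the orthogonal projection of $\mathbb R^g$ onto the span of the constant and the row covariates. It therefore annihilates the vector $(\bar r_{s.})_{s\le g}$. By the model,
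$$\bar r_{s.}=\alpha_s+f_s+\{\text{an affine function of }x_s^{(a)}\},\qquad f_s=\bar u_{s.}-\bar w_{s.(c)}^T\Delta.$$
Applying $I-P$ gives the exact identity
$$\bar r_{i.}=\alpha_i-(P\alpha)_i+\bar u_{i.}-\bar w_{i.(c)}^T\Delta-(Pf)_i.\tag{10}$$

We have $\sum_sP_{is}^2=P_{ii}=O(g^{-1})$. The $\bar u_{s.}$ are independent with mean zero and variance $O(h^{-1})$, so $\sum_sP_{is}\bar u_{s.}=O_p((gh)^{-1/2})$. By (8), $|\sum_sP_{is}\bar w_{s.(c)}^T\Delta|\le(CgP_{ii})^{1/2}|\Delta|$. Lemma 1 now gives $(Pf)_i=O_p((gh)^{-1/2})$. The same argument applies to $\bar r_{.j}$.

Double centering the residuals gives
$$\bar r_{ij(c)}=u_{ij}-\bar u_{i.}-\bar u_{.j}+\bar u-\bar w_{ij(c)}^T\Delta,\tag{11}$$
where $\bar u=O_p((gh)^{-1/2})$. By (8) and Lemma 1, the terms involving $\Delta$ are $O_p(1)$. Hence $\bar r_{i.}$, $\bar r_{.j}$ and $\bar r_{ij(c)}$ are all $O_p(1)$.

*Step 2: shrinkage.* Since $\bar r=0$, the mean of $\hat V^{-1}r$ over cell $(i,j)$ is $\bar r_{ij(c)}/\hat\lambda_1+\bar r_{i.}/\hat\lambda_2+\bar r_{.j}/\hat\lambda_3$. Summing over a row or a cell, as in (4), gives
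$$\hat\alpha_i=\Big(1-\frac{\hat\lambda_1}{\hat\lambda_2}\Big)\bar r_{i.},\qquad \hat\gamma_{ij}=\Big(1-\frac{\hat\lambda_0}{\hat\lambda_1}\Big)\Big(\bar r_{ij(c)}+\frac{\hat\lambda_1}{\hat\lambda_2}\bar r_{i.}+\frac{\hat\lambda_1}{\hat\lambda_3}\bar r_{.j}\Big).\tag{12}$$
By stability, $\hat\lambda_1/\hat\lambda_2=O_p(h^{-1})$, $\hat\lambda_1/\hat\lambda_3=O_p(g^{-1})$ and $\hat\lambda_0/\hat\lambda_1=O_p(m^{-1})$. Substitute (10) and (11) into (12), and use $(gh)^{-1/2}\le g^{-1}+h^{-1}$. In both models,
$$\hat\alpha_i-\alpha_i=\bar u_{i.}-\frac1g\sum_s\hat H_{is}^{(a)}\alpha_s-\bar w_{i.(c)}^T\Delta+O_p(g^{-1}+h^{-1}),\tag{13}$$
and symmetrically for $\hat\beta_j$. In model (2),
$$\hat\gamma_{ij}-\gamma_{ij}=\bar e_{ij}-\bar u_{i.}-\bar u_{.j}-\bar w_{ij(c)}^T\Delta+O_p(g^{-1}+h^{-1}+m^{-1}).\tag{14}$$

*Step 3: the stated form.* By Lemmas 1 and 2, the terms involving $\Delta$ are $o_p(g^{-1/2}+h^{-1/2})$. Replacing $\hat H^{(a)}$ by $H^{(a)}$ changes (13) by
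$$x_{i(c)}^{(a)T}(\hat D_1^{-1}-D_1^{-1})\,\frac1g\sum_sx_{s(c)}^{(a)}\alpha_s=o(1)\,O_p(g^{-1/2}).$$
In model (1) we have $u=e$, which proves Theorem 2. In model (2), $\bar u_{i.}-\bar\gamma_{i.}=\bar e_{i.}=O_p((hm)^{-1/2})=o_p(h^{-1/2})$, and likewise $\bar u_{.j}-\bar\gamma_{.j}=o_p(g^{-1/2})$. This proves Theorem 5. $\square$

### S.3 Proof of Theorems 1 and 4

Let $\mathcal I=\{1,2,3\}$ in model (1), where $Q_0=0$ and $\lambda_0=\lambda_1$. Let $\mathcal I=\{0,1,2,3\}$ in model (2). In both cases $d=\min_{l\in\mathcal I}d_l\to\infty$. The $\lambda_l$ with $l\in\mathcal I$ are coordinates for $\theta$, since
$$\sigma_e^2=\lambda_0,\qquad \sigma_\gamma^2=\frac{\lambda_1-\lambda_0}{m},\qquad \sigma_\alpha^2=\frac{\lambda_2-\lambda_1}{hm},\qquad \sigma_\beta^2=\frac{\lambda_3-\lambda_1}{gm}.$$
As $\dot\lambda_1/m$, $\dot\lambda_2/(hm)$ and $\dot\lambda_3/(gm)$ are bounded, there is a constant $C'$ such that
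$$|\theta-\dot\theta|\le C'\max_{l\in\mathcal I}|\lambda_l/\dot\lambda_l-1|.\tag{15}$$

*Step 1: the analysis of variance estimator.* Define $\tilde\theta$ by
$$d_l\tilde\lambda_l=\min_\xi|Q_l(y-X\xi)|^2=|Q_lz|^2-|\Pi_lz|^2,\qquad l\in\mathcal I.\tag{16}$$
The entries of $Q_0z$, $Q_1z$, $Q_2z$ and $Q_3z$ are
$$e_{ijk}-\bar e_{ij},\qquad u_{ij}-\bar u_{i.}-\bar u_{.j}+\bar u,\qquad \alpha_i-\bar\alpha+\bar u_{i.(c)},\qquad \beta_j-\bar\beta+\bar u_{.j(c)}.$$
In model (2), these differ from $e_{ijk}$, $\gamma_{ij}$, $\alpha_i$ and $\beta_j$ by terms whose second moments tend to zero uniformly in the indices. In model (1), the same holds for the last three, with $e_{ij}$ in place of $\gamma_{ij}$.

By the triangle inequality and the weak law of large numbers, $n^{-1}|Q_lz|^2$ converges in probability to the corresponding variance for each $l\in\mathcal I$. That variance is also the limit of $d_l\dot\lambda_l/n$. Since $|\Pi_lz|^2=O_p(\dot\lambda_l)$, we obtain $\tilde\lambda_l/\dot\lambda_l\to1$ in probability. By (15), $\tilde\theta$ is consistent. We may therefore work on the event that its components are positive, and (9) gives $M(\tilde\theta)=O_p(1)$.

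*Step 2: comparison.* Put $\psi(\theta)=\log\lambda_4+\kappa\log\det(X^TV^{-1}X)$. From (6), (16) and $\Pi_4=Q_4$,
$$L(\xi,\theta)\ge\sum_{l\in\mathcal I}d_l(\log\lambda_l+\tilde\lambda_l/\lambda_l)+\psi(\theta),$$
$$L(\dot\xi,\tilde\theta)=\sum_{l\in\mathcal I}d_l(\log\tilde\lambda_l+1)+\psi(\tilde\theta)+M(\tilde\theta).$$

For $\theta\in\Theta$, let $\tau_l=\log(\lambda_l/\tilde\lambda_l)$ and $\tau=\max_{l\in\mathcal I}|\tau_l|$. On $\Theta$ we have $\max(\lambda_2,\lambda_3)\le\lambda_4\le2\max(\lambda_2,\lambda_3)$, so all five ratios $\lambda_l/\tilde\lambda_l$ lie between $(2e^\tau)^{-1}$ and $2e^\tau$. By (6), $X^TV(\theta)^{-1}X$ lies between the same multiples of $X^TV(\tilde\theta)^{-1}X$ in the positive semidefinite order. Hence
$$|\psi(\theta)-\psi(\tilde\theta)|\le(q+1)(\tau+\log2).$$

The function $\phi(x)=x+e^{-x}-1$ is convex, vanishes at zero, is positive elsewhere, and satisfies $\phi(x)\ge\phi(|x|)$. Fix $\varepsilon>0$. For every $\xi$ and every $\theta\in\Theta$ with $\tau\ge\varepsilon$, convexity gives $\phi(\tau)\ge\tau\phi(\varepsilon)/\varepsilon$, and so
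$$\begin{aligned}L(\xi,\theta)-L(\dot\xi,\tilde\theta)&\ge\sum_{l\in\mathcal I}d_l\phi(\tau_l)-(q+1)(\tau+\log2)-M(\tilde\theta)\\&\ge\frac\tau\varepsilon\big\{d\,\phi(\varepsilon)-(q+1)(\varepsilon+\log2)-M(\tilde\theta)\big\}.\end{aligned}$$

The expression in braces does not involve $(\xi,\theta)$, and it is positive with probability tending to one. The set $\{\theta\in\Theta:\tau\le\varepsilon\}$ is compact and contains $\tilde\theta$, and the profile criterion $\min_\xi L(\xi,\theta)$ is continuous. So, with probability tending to one, the minimum of $L$ is attained and every minimizer has $\tau<\varepsilon$.

As $\varepsilon$ is arbitrary, Step 1 and (15) show that the minimizers converge in probability to $\dot\theta$, uniformly over the choice of minimizer. Since $\dot\theta$ is interior, they are interior with probability tending to one, and then they solve the estimating equations. $\square$

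### S.4 Proof of Corollaries 3 and 6

We use the following standard case of Lindeberg's theorem. Let $Y_s$ be independent and identically distributed with mean zero and variance $\sigma^2$. If an array of nonrandom vectors $k_s$ satisfies $\max_s|k_s|\to0$ and $\sum_sk_sk_s^T\to\Sigma$, then $\sum_sk_sY_s\xrightarrow{D}N(0,\sigma^2\Sigma)$.

Since $g^{-1}\sum_{s\le g}|x_s^{(a)}|^2$ converges, $\max_{s\le g}|x_s^{(a)}|=o(g^{1/2})$. The weights $g^{-1/2}H_{is}^{(a)}$ therefore tend to zero uniformly in $s$. Also,
$$\frac1g\sum_sH_{is}^{(a)}H_{i's}^{(a)}=1+x_{i(c)}^{(a)T}D_1^{-1}\hat D_1D_1^{-1}x_{i'(c)}^{(a)}\to\lim H_{ii'}^{(a)}.$$
So the sums $g^{-1/2}\sum_sH_{is}^{(a)}\alpha_s$ converge jointly to the $A_i$, and their column analogues converge jointly to the $B_j$.

In model (2), consider $h^{1/2}\bar\gamma_{i.}$ and $g^{1/2}\bar\gamma_{.j}$ for the chosen rows and columns. Deleting the finitely many cells where these rows and columns meet changes each by $o_p(1)$ and makes them independent. They therefore converge jointly to the $\dot\sigma_\gamma R_i$ and $\dot\sigma_\gamma S_j$. The variables $m^{1/2}\bar e_{ij}$ are independent and converge to the $\dot\sigma_eE_{ij}$.

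Because $\alpha$, $\beta$, $\gamma$ and $e$ are independent, all these limits hold jointly. The remainders in Theorem 5 are $o_p(N^{-1/2})$, so Corollary 6 follows. Corollary 3 follows from Theorem 2 in the same way, with $e$ in place of $\gamma$ and no cell means. $\square$

## References

Jiang, J. (1997). Wald consistency and the method of sieves in REML estimation. *Annals of Statistics* 25, 1781–1803.

Jiang, J. (1998). Asymptotic properties of the empirical BLUP and BLUE in mixed linear models. *Statistica Sinica* 8, 861–885.

Jiang, J., Wand, M. P. and Ghosh, S. (2024). Precise asymptotics for linear mixed models with crossed random effects. arXiv:2409.05066.

Kruskal, W. (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Annals of Mathematical Statistics* 39, 70–75.

Lyu, Z., Sisson, S. A. and Welsh, A. H. (2024). Increasing dimension asymptotics for two-way crossed mixed effect models. *Annals of Statistics* 52, 2956–2978.

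Lyu, Z., Sisson, S. A. and Welsh, A. H. (2025). Asymptotics for EBLUPs within crossed mixed effect models. arXiv:2502.04723.

Lyu, Z. and Welsh, A. H. (2022). Asymptotics for EBLUPs: nested error regression models. *Journal of the American Statistical Association* 117, 2028–2042.

Nelder, J. A. (1965). The analysis of randomized experiments with orthogonal block structure. I. *Proceedings of the Royal Society A* 283, 147–162.

Robinson, G. K. (1991). That BLUP is a good thing: the estimation of random effects. *Statistical Science* 6, 15–32.

Searle, S. R. (1997). Built-in restrictions on best linear unbiased predictors (BLUP) of random effects in mixed models. *The American Statistician* 51, 19–21.

Searle, S. R. and Henderson, H. V. (1979). Dispersion matrices for variance components models. *Journal of the American Statistical Association* 74, 465–470.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

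Zyskind, G. (1967). On canonical forms, non-negative covariance matrices and best and simple least squares linear estimators in linear models. *Annals of Mathematical Statistics* 38, 1092–1109.
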